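# An Analysis of Temporal-Difference Learning Without Mixing Assumptions or a Steady State

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study TD(λ) with linear function approximation, run along one trajectory of a discounted Markov chain with a countable state space. The convergence theorem of Tsitsiklis and Van Roy requires a steady-state distribution, moments of all orders, and a summable rate of mixing. We show that recurrence, positive or null, and second moments suffice for convergence with probability 1, under a step size rule that uses no knowledge of the chain. On positive recurrent chains, the same moments give convergence in probability for all regularly decreasing, nonsummable step sizes, however slowly they vanish. We also give two general criteria for convergence with probability 1. One of them contains the theorem of Tsitsiklis and Van Roy, and involves no mixing condition when the cost-to-go function can be represented exactly. The analysis rests on a comparison between the logarithm of the error and the workload of a lightly loaded queue. Counter-examples show that recurrence is necessary, and determine exactly which predetermined monotone step sizes give convergence with probability 1 on every positive recurrent problem.

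## 1 Introduction

Forecasts of discounted future cost are often needed for systems that forget their past slowly. A queue with heavy-tailed arrivals has very long busy periods. A critically loaded queue, or a price that follows a random walk, keeps returning to each state but has no steady state at all. Since the state spaces are infinite, the cost-to-go function must be approximated.

Temporal-difference learning (Sutton, 1988) does this by adjusting the weights of a linear combination of basis functions after each transition. Tsitsiklis and Van Roy (1996) proved that the weights converge with probability 1, identified the limit, and bounded its error. Their description of the limit uses only an invariant measure and second moments. Their proof of convergence also uses positive recurrence, predetermined square-summable step sizes, and a hypothesis on growth and mixing (their Assumption 3), which we call condition (M).

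Later work has relaxed these requirements. Tadić (2001) weakened the hypotheses on the chain and treated general state spaces. Liu, Chen, and Zhang (2025) assume that the centered partial sums of the update, and of its Lipschitz constant, are $o(1/\gamma_t)$, where $\gamma_t$ is the step size. For $\gamma_t=c/t$ this is the law of large numbers, and for larger step sizes it is a rate in that law. Related results on linear recursions appear in (Kouritzin, 1996) and (Györfi and Walk, 1996). Borkar et al. (2025) and Lauand and Meyn (2024) obtain finer conclusions under a drift condition that implies geometric ergodicity. Nguyen et al. (2026) relate the admissible step sizes to the moments of the noise. Yu (2016) proves weak convergence results with slowly vanishing step sizes, for constrained algorithms on finite chains. Wang and Zhang (2026) allow linearly dependent bounded basis functions.

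As far as we know, no earlier result covers null recurrent chains. Nor does any cover the unconstrained algorithm with step sizes such as $t^{-2/3}$ under positive recurrence and second moments alone. Our contributions are the following:

1. We prove convergence with probability 1 on every irreducible recurrent chain, assuming only second moments, with step sizes computed from the observed basis functions.

2. On positive recurrent chains, we prove convergence in probability with condition (M) and square summability both removed. This covers $\gamma_t=(t+1)^{-a}$ for all $a\in(0,1]$.

3. For the step sizes of Tsitsiklis and Van Roy, we retain their full conclusion with condition (M) replaced by fourth moments and one equation involving the Bellman residual. No rate is required for the averaging of the matrices that multiply the weights.

4. We give counter-examples that mark the limits of these statements.

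Section 2 defines the algorithm, and Section 3 explains the idea of the analysis. The main theorem is stated in Section 4 and proved in Sections 5 and 6. Section 7 treats particular step sizes and recovers the theorem of Tsitsiklis and Van Roy. Section 8 gives two examples, Section 9 contains the converse results, and Section 10 concludes.

## 2 Definition of the Algorithm

Let $i_t$ be an irreducible recurrent Markov chain on a finite or countable set $S$, with transition matrix $P$. The initial state is arbitrary, and we call it $o$. Let $0=\tau_0<\tau_1<\cdots$ be the times of the visits to $o$. The times $\tau_k\le t<\tau_{k+1}$ form the $k$th *excursion*. The paths of different excursions are independent and identically distributed (i.i.d.).

The measure
$$\pi(i)=E\Big[\sum_{t<\tau_1}1\{i_t=i\}\Big]$$
satisfies $\pi'P=\pi'$, $\pi(o)=1$, and $0<\pi(i)<\infty$. Up to scale, it is the only invariant measure (Norris, 1997, Section 1.7). Its total mass $E[\tau_1]$ is finite exactly when the chain is positive recurrent. We write $E_0[\,\cdot\,]=\sum_i\pi(i)E[\,\cdot\mid i_0=i]$ and $D=\mathrm{diag}(\pi)$. The space $L_2(S,D)$ consists of the functions with $\|J\|_D^2=\sum_i\pi(i)J(i)^2<\infty$. Unsubscripted norms are Euclidean, or induced by the Euclidean norm.

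Given transition costs $g(i,j)$ and a discount factor $\alpha\in(0,1)$, the cost-to-go function is
$$J^*(i)=E\Big[\sum_{t\ge0}\alpha^tg(i_t,i_{t+1})\ \Big|\ i_0=i\Big].$$
It is approximated by $\phi(i)'r$, where the components of $\phi:S\to\mathbb R^K$ are the basis functions. Let $\Phi$ be the matrix with columns $\phi(i)$, and abbreviate $\phi(i_t)$ to $\phi_t$. For $\lambda\in[0,1]$, TD(λ) starts from any $r_0$ and from $z_{-1}=0$, and sets
$$z_t=\alpha\lambda z_{t-1}+\phi_t,\qquad r_{t+1}=r_t+\gamma_tz_t\big(g(i_t,i_{t+1})+\alpha\phi_{t+1}'r_t-\phi_t'r_t\big).$$

Let $\Pi$ be the orthogonal projection in $L_2(S,D)$ onto the span of the basis functions. With $\bar g(i)=E[g(i_0,i_1)\mid i_0=i]$, the usual multistep operator can be written as
$$T^{(\lambda)}J=J+\sum_{l\ge0}(\alpha\lambda P)^l(\bar g+\alpha PJ-J).$$

## 3 Understanding the Error as a Queue

The customary analysis compares TD(λ) with its mean dynamics on every late interval over which the step sizes add up to a constant. Without a mixing assumption, this comparison can fail infinitely often, because one excursion may fill such an interval. With unbounded basis functions, one excursion may also multiply the error by a very large factor.

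We allow these failures and keep account of their cost. Let $r^*$ be the intended limit, and measure the error by
$$V_t=\tfrac12\log\big(1+\|r_t-r^*\|^2\big).$$
On this scale, the damage done by an excursion is at most the step size times an integrable random variable, whatever the current error may be.

Now group the excursions into long blocks. A typical block reduces $V_t$, unless it is already small, and the expected damage from atypical blocks is a small fraction of this reduction. Thus $V_t$ behaves like the workload of a queue in which the mean dynamics provide the service and atypical blocks bring the work. Longer blocks make the load as small as we wish. The different modes of convergence then correspond to different senses in which a lightly loaded queue is nearly empty.

Several of the tools are classical. The separation of a linear recursion into a logarithmic norm and a direction comes from the theory of random matrix products (Furstenberg, 1963). The workload recursion and its time reversal are due to Lindley (1952) and Loynes (1962). One part of the proof uses a Poisson equation, as in (Benveniste et al., 1990), together with a quadratic inequality valid on every trajectory, in the spirit of (Schapire and Warmuth, 1996).

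## 4 Convergence Result

The first two assumptions are the ones needed to define the limit.

**Assumption 1** *The chain is irreducible and recurrent, and $E_0[g^2(i_0,i_1)]<\infty$.*

**Assumption 2** *The basis functions are linearly independent elements of $L_2(S,D)$.*

The step sizes may depend on the data. We write $\beta_k=\gamma_{\tau_k}$ for the step size at the start of the $k$th excursion.

**Assumption 3** *Each $\gamma_t$ is a positive function of $(i_0,\dots,i_t)$. With probability 1, the sequence $\gamma_t$ is nonincreasing, tends to zero, and satisfies $\sum_k\beta_k=\infty$.*

Let $\rho_t=\Pr(i_t=o)$. We show in Section 7 that, for predetermined step sizes, the last requirement is equivalent to $\sum_t\gamma_t\rho_t=\infty$. On a positive recurrent chain it is equivalent to $\sum_t\gamma_t=\infty$.

Define the *weight* of the $k$th excursion by
$$W_k=1+\sum_{\tau_k\le t<\tau_{k+1}}\big(\|\phi_t\|^2+g^2(i_t,i_{t+1})\big).$$
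The weights are i.i.d., and the moment conditions in Assumptions 1 and 2 say precisely that $E[W_0]<\infty$.

**Theorem 1** *Let Assumptions 1, 2, and 3 hold, and let $\lambda\in[0,1]$.*

*(a) We have $J^*\in L_2(S,D)$, and the equation $\Pi T^{(\lambda)}(\Phi'r)=\Phi'r$ has a unique solution $r^*$. With $\kappa=\alpha(1-\lambda)/(1-\alpha\lambda)$,*
$$\|\Phi'r^*-J^*\|_D\le\frac{\|\Pi J^*-J^*\|_D}{\sqrt{1-\kappa^2}}.$$

*(b) Let $R_k$ be the maximum of $\|r_t-r^*\|$ over the $k$th excursion. With probability 1, for every $\varepsilon>0$,*
$$\lim_{n\to\infty}\frac{\sum_{k<n}\beta_k1\{R_k>\varepsilon\}}{\sum_{k<n}\beta_k}=0.$$

*(c) Suppose that, for some $q>0$, we have $\sum_k(\beta_kW_k)^q<\infty$ with probability 1. Then $r_t\to r^*$ with probability 1.*

*(d) Let $\delta=T^{(\lambda)}(\Phi'r^*)-\Phi'r^*$. Suppose that the step sizes are predetermined and that, for some $p\in(1,2]$,*
$$\sum_t\gamma_t^p\rho_t<\infty,\qquad E_0\big[\|\phi(i_0)\|^{2p}+|g(i_0,i_1)|^{2p}\big]<\infty.$$
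*Suppose also that some $h:S\to\mathbb R^K$ with $E_0[\|h(i_0)\|^p]<\infty$ satisfies*
$$h(i)-(Ph)(i)=\delta(i)\phi(i),\qquad i\in S.\tag{1}$$
*Then $r_t\to r^*$ with probability 1.*

*(e) Suppose that the chain is positive recurrent and that $\gamma_t\le C_0\gamma_{2t}$ for some constant $C_0$ and all $t$. Then $r_t\to r^*$ in probability.*

We now compare the theorem with what was known. Part (a) is the argument of Tsitsiklis and Van Roy, with the Pythagorean refinement of (Van Roy, 1998). We only observe that it does not need $\pi$ to be finite. The new content is in parts (b)–(e).

The exponent in part (c) may be arbitrarily large. We will see that its hypothesis holds automatically, on every recurrent chain, for
$$\gamma_t=\frac{c}{1+\sum_{s\le t}\|\phi_s\|^2},\qquad c>0.\tag{2}$$
This normalization is familiar in adaptive control (Goodwin et al., 1981). On a positive recurrent chain it is of order $1/t$, a regime in which convergence from the law of large numbers is already known (Tadić, 2001; Liu et al., 2025). On a null recurrent chain, the time averages used in those analyses vanish.

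Part (d), with $p=2$, contains the convergence statement of Tsitsiklis and Van Roy. Unlike condition (M) and the hypothesis of Liu et al., it asks for no rate in the averaging of $\phi_t\phi_{t+m}'$. If $J^*$ lies in the span of the basis functions, then $\delta=0$, and (1) holds with $h=0$ however slowly the chain mixes.

Parts (b) and (e) use no moments beyond the second and no quantitative property of the chain.

## 5 Preliminaries

Assumptions 1–3 are in force in this section and the next. The letter $C$ denotes finite constants that may change from line to line. We start with three standard properties of $\pi$.

**Lemma 1** *(a) If $F$ is a nonnegative or $E_0$-integrable function of the path, then $E\big[\sum_{t<\tau_1}F(i_t,i_{t+1},\dots)\big]=E_0[F]$.*

*(b) For $s\ge1$, we have $\sum_i\pi(i)|(PJ)(i)|^s\le\sum_i\pi(i)|J(i)|^s$ whenever the right side is finite.*

*(c) For all $i$ and $t$, we have $\Pr(i_t=i)\le\pi(i)$.*

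**Proof:** The event $\{t<\tau_1\}$ is determined by $i_0,\dots,i_t$, so (a) follows from the Markov property. Jensen's inequality and invariance give (b). For (c), invariance gives $\pi(i)\ge\pi(o)(P^t)_{oi}$. **q.e.d.**

The next lemma identifies the limit and the mean dynamics. Let
$$A=\Phi D\sum_{l\ge0}(\alpha\lambda P)^l(\alpha P-I)\Phi'.$$

**Lemma 2** *Theorem 1(a) holds, and $\Phi D\delta=0$. There is a $\mu>0$ such that $x'Ax\le-\mu\|x\|^2$ for all $x$.*

**Proof:** The function $i\mapsto E[|g(i_0,i_1)|\mid i_0=i]$ is in $L_2(S,D)$. By Lemma 1(b), the series defining $J^*$ is absolutely integrable, and $J^*=\sum_t(\alpha P)^t\bar g\in L_2(S,D)$. Hence $T^{(\lambda)}J^*=J^*$.

The linear part of $T^{(\lambda)}$ is $\alpha(1-\lambda)P\sum_l(\alpha\lambda P)^l$, whose norm is at most $\kappa<1$. Thus $\Pi T^{(\lambda)}$ has a unique fixed point $\Phi'r^*$, and linear independence determines $r^*$. The fixed point equation says that $\Phi D\delta=0$. The error bound follows from
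$$\|\Phi'r^*-J^*\|_D^2-\|\Pi J^*-J^*\|_D^2=\|\Pi T^{(\lambda)}(\Phi'r^*)-\Pi T^{(\lambda)}J^*\|_D^2\le\kappa^2\|\Phi'r^*-J^*\|_D^2.$$
Finally, the bound on the linear part gives $x'Ax\le-(1-\kappa)\|\Phi'x\|_D^2$, and $\Phi D\Phi'$ is positive definite. **q.e.d.**

We make the recursion homogeneous by adding a coordinate. Let
$$d_t^*=g(i_t,i_{t+1})+\alpha\phi_{t+1}'r^*-\phi_t'r^*,$$
and define
$$x_t=\begin{bmatrix}r_t-r^*\\1\end{bmatrix},\quad\theta_t=\begin{bmatrix}\alpha\phi_{t+1}-\phi_t\\d_t^*\end{bmatrix},\quad B_t=\begin{bmatrix}z_t\\0\end{bmatrix}\theta_t',\quad\bar B=\begin{bmatrix}A&0\\0&0\end{bmatrix}.$$
Then $x_{t+1}=(I+\gamma_tB_t)x_t$ and $V_t=\log\|x_t\|\ge0$. Put
$$u_t=x_t/\|x_t\|,\qquad s_t=\gamma_t\|B_t\|,\qquad\psi(v)=\mu(1-e^{-2v}).$$
Lemma 2 gives $u_t'\bar Bu_t\le-\psi(V_t)$. The following estimates hold on every trajectory and do not require the updates to be small.

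**Lemma 3** *For every $t$,*
$$V_{t+1}-V_t\le\min\{s_t,\ \gamma_tu_t'B_tu_t+s_t^2/2\},\qquad\|u_{t+1}-u_t\|\le2s_t.\tag{3}$$
*For $n<m$, let $U=\sum_{t=n}^{m-1}\|B_t\|$. Then, for all $N,M>0$,*
$$V_m\le V_n+\gamma_n\Big(-N\psi(V_n)+\Big\|\sum_{t=n}^{m-1}B_t-N\bar B\Big\|+13(U-M)^++24M^2\gamma_n\Big)+M(\gamma_n-\gamma_m).\tag{4}$$

**Proof:** Let $y=u_t+\gamma_tB_tu_t$, so that $V_{t+1}-V_t=\log\|y\|$ and $u_{t+1}=y/\|y\|$. The first part of (3) follows from $\log\|y\|\le\|y\|-1$ and $\log\|y\|\le(\|y\|^2-1)/2$. The second follows from $\|u_{t+1}-y\|=|1-\|y\||\le s_t$.

In particular, $V_{t+1}-V_t\le\gamma_tu_t'B_tu_t+2s_t\min\{1,s_t\}$. Set $s=\gamma_nU$. For $n\le t<m$, we have $\|u_t-u_n\|\le2\min\{1,s\}$, and so
$$|u_t'B_tu_t-u_n'B_tu_n|\le4\|B_t\|\min\{1,s\}.$$
Summing over $t$, we obtain
$$V_m-V_n\le u_n'\Big(\sum_{t=n}^{m-1}\gamma_tB_t\Big)u_n+6s\min\{1,s\}.$$
Considering the cases $U\le2M$ and $U>2M$ separately gives
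$$s\min\{1,s\}\le4M^2\gamma_n^2+2\gamma_n(U-M)^+.$$
Replacing each $\gamma_t$ by $\gamma_n$ in the sum costs at most
$$(\gamma_n-\gamma_m)U\le M(\gamma_n-\gamma_m)+\gamma_n(U-M)^+.$$
Adding and subtracting $N\bar B$ now yields (4). **q.e.d.**

We apply (4) to blocks of $N$ excursions. Let $\sigma_j=\tau_{jN}$ and $b_j=\gamma_{\sigma_j}$. Block $j$ consists of the times $\sigma_j\le t<\sigma_{j+1}$. Within it, let
$$\tilde z_t=\sum_{s=\sigma_j}^t(\alpha\lambda)^{t-s}\phi_s,$$
and let $\tilde B_t$ be $B_t$ with $z_t$ replaced by $\tilde z_t$. With all sums taken over block $j$, define
$$\Delta_j=\Big\|\sum_t\tilde B_t-N\bar B\Big\|,\qquad U_j=\sum_t\|\tilde B_t\|,$$
$$\Theta_j=\sum_t\alpha^{t-\sigma_j}\|\theta_t\|,\qquad Z_j=\sum_t\alpha^{\sigma_{j+1}-1-t}\|\phi_t\|.$$
These four quantities depend only on the excursions in block $j$.

**Lemma 4** *Each of $\Delta_0$, $U_0$, $\Theta_0^2$, and $Z_0^2$ is at most $C\sum_{k<N}W_k$. As $N\to\infty$, we have $E[\Theta_0^2+Z_0^2]=O(1)$ and $E[\Delta_0]=o(N)$.*

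**Proof:** An excursion starts and ends at $o$, so the sum of $\|\theta_t\|^2$ over excursion $k$ is at most $CW_k$. Each excursion lasts at least one step, and the Cauchy–Schwarz inequality therefore gives
$$\Theta_0^2\le C\sum_{k<N}\alpha^kW_k,\qquad Z_0^2\le C\sum_{k<N}\alpha^{N-1-k}W_k,$$
with $C$ independent of $N$. Also,
$$U_0\le\sum_{s\le t<\tau_N}\alpha^{t-s}\big(\|\phi_s\|^2+\|\theta_t\|^2\big)\le C\sum_{k<N}W_k,$$
and $\Delta_0\le U_0+N\|\bar B\|$. Since $W_k\ge1$, only the last assertion remains to be proved.

Let
$$F_s=\begin{bmatrix}\phi_s\\0\end{bmatrix}\sum_{l\ge0}(\alpha\lambda)^l\theta_{s+l}'.$$
By Cauchy–Schwarz and invariance, $E_0[\|F_0\|]<\infty$. The two upper blocks of $E_0[F_0]$ are $A$ and $\Phi D\delta=0$, so $E_0[F_0]=\bar B$.

The sum of $F_s$ over excursion $k$ is a fixed function of the i.i.d. excursions $k,k+1,\dots$. These sums thus form a stationary ergodic sequence, which is integrable and has mean $\bar B$ by Lemma 1(a). The $L_1$ ergodic theorem gives
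$$E\Big\|\sum_{s<\tau_N}F_s-N\bar B\Big\|=o(N).$$
Finally,
$$\Big\|\sum_{s<\tau_N}F_s-\sum_{t<\tau_N}\tilde B_t\Big\|\le Z_0\sum_{t\ge\tau_N}\alpha^{t-\tau_N}\|\theta_t\|.$$
The square of the last sum is at most $C\sum_{k\ge N}\alpha^{k-N}W_k$, so the right side has expectation $O(1)$. **q.e.d.**

Monotonicity of the step sizes and Assumption 3 imply $\sum_jb_j=\infty$. For i.i.d. integrable variables $\xi_j$, the strong law and summation by parts then give, with probability 1,
$$\frac{\sum_{j<n}b_j\xi_j}{\sum_{j<n}b_j}\longrightarrow E[\xi_0].\tag{5}$$
This deduction is made path by path, so it is valid for random $b_j$. We can now prove the comparison with a queue.

**Lemma 5** *Fix $\eta>0$ and $\epsilon\in(0,1)$. There exist a block size $N$, a constant $a>0$, and i.i.d. variables $\xi_j\ge0$, each a function of the excursions in block $j$, such that*
$$E[\xi_j]\le\epsilon a,\qquad\xi_j\le C\max_{jN\le k<(j+1)N}W_k,$$
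*and such that the following holds. Define*
$$Q_0=0,\qquad Q_{j+1}=\big(Q_j+b_j(\xi_j-a)\big)^+.$$
*With probability 1, for all sufficiently large $j$ and all $t$ in block $j$,*
$$V_t\le3\eta+Q_{j+1}.$$

**Proof:** Put $c=2/(1-\alpha)$, $a=N\psi(\eta)$, and
$$\xi_j=1+\Delta_j+13(U_j-M)^++49\Theta_j^2+c^2Z_j^2.$$
By Lemma 4, we can choose first $N$ and then $M$ so that $E[\xi_j]\le\epsilon a$. The same lemma gives the upper bound on $\xi_j$, with a constant that depends on $N$.

We must account for the eligibility vector inherited from earlier blocks. Let $\zeta_j=\|z_{\sigma_j-1}\|$. Over block $j$ we have $\sum_t\|B_t-\tilde B_t\|\le\zeta_j\Theta_j$. Replacing $B_t$ by $\tilde B_t$ inside the large parentheses of (4) therefore costs at most
$$14\zeta_j\Theta_j\le\zeta_j^2+49\Theta_j^2.$$
Also $\zeta_{j+1}\le\alpha\zeta_j+Z_j$. By convexity, $\zeta_{j+1}^2\le\alpha\zeta_j^2+Z_j^2/(1-\alpha)$, and hence
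$$c\zeta_{j+1}^2\le(c-2)\zeta_j^2+c^2Z_j^2.$$

Define $Y_j=V_{\sigma_j}+b_j(M+c\zeta_j^2)$. Combining the last two displays with (4) and $b_{j+1}\le b_j$, we get
$$Y_{j+1}\le Y_j+b_j\big(\xi_j-1-N\psi(V_{\sigma_j})-\zeta_j^2+24M^2b_j\big).$$
The function $\psi$ has Lipschitz constant $2\mu$ on $[0,\infty)$, so
$$N\psi(Y_j)\le N\psi(V_{\sigma_j})+2N\mu b_j(M+c\zeta_j^2).$$
For all large $j$ we have $2N\mu cb_j\le1$, $(2N\mu M+24M^2)b_j\le1$, and $ab_j\le\eta$. For such $j$,
$$Y_{j+1}\le Y_j+b_j\big(\xi_j-N\psi(Y_j)\big).$$

If $Y_j\ge\eta$, then $N\psi(Y_j)\ge a$. If $Y_j<\eta$, then $Y_{j+1}-2\eta\le b_j\xi_j-\eta\le b_j(\xi_j-a)$. In both cases,
$$(Y_{j+1}-2\eta)^+\le\big((Y_j-2\eta)^++b_j(\xi_j-a)\big)^+.$$
By (5), $\sum_jb_j(\xi_j-a)=-\infty$. Hence $(Y_j-2\eta)^+$ vanishes for arbitrarily large $j$. Starting from one such index, induction gives $Y_j\le2\eta+Q_j$.

Finally, for $t$ in block $j$ and $j$ large, (3) gives
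$$V_t\le V_{\sigma_j}+b_j(U_j+\zeta_j\Theta_j)\le Y_j+b_j\xi_j\le3\eta+Q_j+b_j(\xi_j-a).$$
The last expression is at most $3\eta+Q_{j+1}$. **q.e.d.**

We close the section by quoting three martingale results. The first is Lévy's extension of the Borel–Cantelli lemma (see Hall and Heyde, 1980, Chapter 2). The other two are from (Robbins and Siegmund, 1971) and (Chow, 1965).

**Theorem 2** *Let $\mathcal G_j$ be a filtration. Each conclusion below holds with probability 1.*

*(a) If $X_j\in[0,1]$ is $\mathcal G_{j+1}$-measurable, then $\sum_jX_j$ is finite if and only if $\sum_jE[X_j\mid\mathcal G_j]$ is finite.*

*(b) Let $X_j,e_j,f_j$ be nonnegative and adapted, with $E[X_{j+1}\mid\mathcal G_j]\le X_j-e_j+f_j$ and $\sum_jf_j<\infty$. Then $X_j$ has a finite limit, and $\sum_je_j<\infty$.*

*(c) If $X_j$ are martingale differences and $\sum_jE[|X_j|^p]<\infty$ for some $p\in[1,2]$, then $\sum_jX_j$ converges.*

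## 6 Proof of Theorem 1

Part (a) was proved in Lemma 2.

**Part (b).** Choose $\eta$ with $3\eta\le\frac12\log(1+\varepsilon^2)$, and apply Lemma 5 with any $\epsilon\in(0,1)$. The workload satisfies
$$Q_{j+1}-Q_j\le b_j\xi_j-ab_j1\{Q_{j+1}>0\}.$$
Summing and using (5), we find
$$\limsup_{n\to\infty}\frac{\sum_{j<n}b_j1\{Q_{j+1}>0\}}{\sum_{j<n}b_j}\le\epsilon.\tag{6}$$

For large $j$, if $Q_{j+1}=0$, then every excursion in block $j$ has $R_k\le\varepsilon$. The numerator in part (b) is therefore at most
$$O(1)+N\sum_{j<\lceil n/N\rceil}b_j1\{Q_{j+1}>0\}.$$
By monotonicity, the denominator is at least $N\sum_{j<\lceil n/N\rceil}b_j-N\beta_0$. The upper limit of the ratio is thus at most $\epsilon$. Letting $\epsilon$ and $\varepsilon$ tend to zero along sequences proves (b). In particular, $\liminf_tV_t=0$.

**Part (c).** Increasing $q$ preserves the hypothesis, so assume $q\ge2$. Let $f(\beta)=E[\min\{1,\beta W_0\}^q]$. The weight $W_k$ is independent of the history up to $\tau_k$, which determines $\beta_k$. Theorem 2(a) therefore gives $\sum_kf(\beta_k)<\infty$.

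Apply Lemma 5 with $\epsilon=1/4$ and any $\eta$. Let $\mathcal G_j$ be the history up to $\sigma_j$, and put $X_j=\min\{1,b_j\xi_j\}$. Then
$$E[X_j\mid\mathcal G_j]\le ab_j/4,\qquad E[X_j^q\mid\mathcal G_j]\le Cf(b_j).$$
Since $b_j$ is a subsequence of $\beta_k$, the second bound is summable. By Theorem 2(a), $X_j\to0$, so $X_j=b_j\xi_j$ for all large $j$.

Define a second queue by
$$\tilde Q_0=0,\qquad\hat Q_j=(\tilde Q_j-ab_j)^+,\qquad\tilde Q_{j+1}=\hat Q_j+X_j.$$
For $y,x\ge0$, we have
$$(y+x)^q\le y^q+q(y+x)^{q-1}x\le y^q+2qy^{q-1}x+Cx^q.$$
Convexity also gives $\hat Q_j^q\le\tilde Q_j^q-qab_j\hat Q_j^{q-1}$. Consequently,
$$E[\tilde Q_{j+1}^q\mid\mathcal G_j]\le\tilde Q_j^q-\tfrac12qab_j\hat Q_j^{q-1}+Cf(b_j).$$
By Theorem 2(b), $\tilde Q_j$ converges and $\sum_jb_j\hat Q_j^{q-1}<\infty$. Since $b_j\to0$ and $\sum_jb_j=\infty$, the limit is zero.

By (6), $Q_j$ vanishes at some index beyond which $X_j=b_j\xi_j$. From that index on, induction gives $Q_j\le\tilde Q_j$. Thus $Q_j\to0$ and $\limsup_tV_t\le3\eta$. Since $\eta$ is arbitrary, (c) follows.

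**Part (d).** We show that the increments of $V_t$ are bounded above by the terms of a convergent series. This gives $\limsup_tV_t\le\liminf_tV_t$, and the right side is zero by part (b).

Write $\delta_t=\delta(i_t)$ and $h_t=h(i_t)$. We have $\delta(i)=E[\sum_l(\alpha\lambda)^ld_l^*\mid i_0=i]$, so
$$e_{t+1}=d_t^*+\alpha\lambda\delta_{t+1}-\delta_t$$
is a martingale difference. Equation (1) and the recursion for $z_t$ give
$$z_td_t^*=m_{t+1}+w_t-w_{t+1},\tag{7}$$
where
$$m_{t+1}=z_te_{t+1}+h_{t+1}-(Ph)(i_t),\qquad w_t=h_t+\alpha\lambda\delta_tz_{t-1}.$$
The vectors $m_{t+1}$ are also martingale differences.

The part of the update that multiplies the error needs no averaging. For $x\in\mathbb R^K$, put $y_t=x'z_t$ and $v_t=x'\phi_t=y_t-\alpha\lambda y_{t-1}$. With $\nu=(1-\alpha^2\lambda)/2$,
$$v_t(y_t-\alpha y_{t-1})-\nu(y_t^2-y_{t-1}^2)=\frac{1+\alpha^2\lambda}{2}(y_t^2+y_{t-1}^2)-\alpha(1+\lambda)y_ty_{t-1}.$$
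This is nonnegative, because $1+\alpha^2\lambda-\alpha(1+\lambda)=(1-\alpha)(1-\alpha\lambda)>0$. Rearranging gives
$$y_t(\alpha v_{t+1}-v_t)\le(\alpha y_tv_{t+1}-\nu y_t^2)-(\alpha y_{t-1}v_t-\nu y_{t-1}^2).\tag{8}$$

Define a symmetric matrix $\Gamma_t$ by requiring, for all $u=(x,\omega)\in\mathbb R^K\times\mathbb R$, that
$$u'\Gamma_tu=\alpha(x'z_{t-1})(x'\phi_t)-\nu(x'z_{t-1})^2-\omega\,x'w_t.$$
By (7) and (8), every such $u$ satisfies
$$u'B_tu\le u'(\Gamma_{t+1}-\Gamma_t)u+\omega\,x'm_{t+1}.$$
When $u=u_t$, the last term is a martingale difference $\chi_{t+1}$ with $|\chi_{t+1}|\le\|m_{t+1}\|$. Using both parts of (3), we obtain
$$\begin{aligned}V_{t+1}-V_t\le{}&\gamma_{t+1}u_{t+1}'\Gamma_{t+1}u_{t+1}-\gamma_tu_t'\Gamma_tu_t+\gamma_t\chi_{t+1}\\&+(\gamma_t-\gamma_{t+1})\|\Gamma_{t+1}\|+4s_t\gamma_t\|\Gamma_{t+1}\|+s_t^2/2.\end{aligned}\tag{9}$$

It remains to sum the right side. For any $F\ge0$, monotonicity of the step sizes and Lemma 1(a) give
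$$E\sum_t\gamma_t^pF(i_t,i_{t+1})\le E_0[F]\;E\sum_k\beta_k^p=E_0[F]\sum_t\gamma_t^p\rho_t.\tag{10}$$
Since $\|z_t\|^{2p}\le C\sum_{s\le t}\alpha^{t-s}\|\phi_s\|^{2p}$ and $\gamma_t\le\gamma_s$, it follows that $E\sum_t\gamma_t^p\|z_t\|^{2p}<\infty$.

By Lemma 1(b), both $|\delta|^{2p}$ and $\|Ph\|^p$ are $\pi$-integrable. Bounding products by sums of squares, we therefore have
$$\|B_t\|+\|m_{t+1}\|+\|\Gamma_{t+1}\|\le C\|z_t\|^2+F(i_t,i_{t+1})$$
for some $F\ge0$ with $E_0[F^p]<\infty$. By (10),
$$E\sum_t\gamma_t^p\big(\|B_t\|^p+\|m_{t+1}\|^p+\|\Gamma_{t+1}\|^p\big)<\infty.$$

Theorem 2(c) now shows that $\sum_t\gamma_t\chi_{t+1}$ converges. Since $p\le2$, the sequences $s_t$ and $\gamma_t\|\Gamma_{t+1}\|$ are square summable with probability 1. This takes care of the telescoping term and the last two terms of (9). Finally, Lemma 1(c) and the same upper bound give $\sup_tE\|\Gamma_{t+1}\|<\infty$. Hence $\sum_t(\gamma_t-\gamma_{t+1})\|\Gamma_{t+1}\|$ has finite expectation, and (d) follows.

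**Part (e).** Let $C_1=C_0^2$. Apply Lemma 5 with $\epsilon=1/(2+2C_1)$ and any $\eta$. Solving the workload recursion gives
$$Q_{j+1}=\Big(\max_{0\le v\le j}\Sigma(v,j)\Big)^+,\qquad\Sigma(v,j)=\sum_{s=v}^jb_s(\xi_s-a).$$
The block lengths $\ell_j=\sigma_{j+1}-\sigma_j$ have finite mean, so $\sigma_{2n}\le4\sigma_n$ for large $n$. With probability 1, there is thus a $v_0$ such that
$$b_n\le C_1b_{2n},\qquad\sum_{s\le n}\xi_s\le2\epsilon a(n+1),\qquad\text{for all }n\ge v_0.$$

If $v_0\le v\le j/2$, summation by parts yields
$$\sum_{s=v}^jb_s\xi_s\le2\epsilon a\Big(vb_v+\sum_{s=v}^jb_s\Big)\le2\epsilon a(1+C_1)\sum_{s=v}^jb_s,$$
so $\Sigma(v,j)\le0$. For each $v<v_0$, (5) gives $\Sigma(v,j)\to-\infty$. For $j/2<s\le j$ and $j$ large, we have $b_j\le b_s\le C_1b_j$. Hence, for all large $j$,
$$Q_{j+1}\le b_jH_j^+,\qquad H_j=\max_{0\le v\le j}\sum_{s=v}^j(C_1\xi_s-a).$$

Let $j(t)$ be the block that contains $t$. We claim that the variables $H_{j(t)}^+$ are tight. The variable
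$$H^*=\sup_{v\ge0}\sum_{s=0}^v(C_1\xi_s-a)$$
is finite, because its summands have negative mean. For each $j$, reversing the order of the i.i.d. pairs $(\ell_s,\xi_s)$, $0\le s\le j$, gives
$$\Pr\big(j(t)=j,\ H_j>y\big)\le\Pr\big(t-\ell_0<\ell_1+\dots+\ell_j\le t,\ H^*>y\big).$$
At most $\ell_0$ values of $j$ satisfy the inequalities on the block lengths. Summing over $j$, we get
$$\sup_t\Pr\big(H_{j(t)}>y\big)\le E\big[\ell_01\{H^*>y\}\big].$$
The right side tends to zero as $y\to\infty$, which proves the claim.

Since $b_{j(t)}\to0$, we conclude that $Q_{j(t)+1}\to0$ in probability. Thus $\Pr(V_t>4\eta)\to0$ for every $\eta>0$. The proof of Theorem 1 is complete.

## 7 The Choice of Step Sizes

We first express Assumption 3 in deterministic terms. Let $G_t=\sum_{s\le t}\rho_s$, which tends to infinity by recurrence.

**Lemma 6** *For predetermined, positive, nonincreasing step sizes, $\sum_k\beta_k$ is infinite with probability 1 if $\sum_t\gamma_t\rho_t=\infty$. Otherwise it is finite with probability 1.*

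**Proof:** The variable $X=\sum_k\beta_k$ has mean $\sum_t\gamma_t\rho_t$, which proves the second statement. For the first, stop at the first visit to $o$ at which the partial sum exceeds $x$. By monotonicity, the sum from that visit onward is at most an independent copy of $X$. Hence
$$\Pr(X>x+y)\le\Pr(X>x)\Pr(X>y).$$
If $X$ is finite with positive probability, its tail therefore decays geometrically, and its mean is finite. **q.e.d.**

On a positive recurrent chain, $G_t/(t+1)$ lies between two positive constants. Summation by parts then reduces the condition to $\sum_t\gamma_t=\infty$.

**Corollary 1** *Under Assumptions 1 and 2, $r_t\to r^*$ with probability 1 in each of the following cases.*

*(a) The step sizes are given by (2).*

*(b) The step sizes are predetermined, positive, and nonincreasing, with $\sum_t\gamma_t\rho_t=\infty$. For some $p\ge1$, we have $\sup_t\gamma_t^pG_t<\infty$ and $E[W_0^p]<\infty$. When $p=1$, the last condition is automatic.*

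**Proof:** We use the identity $\int_0^\infty\min\{1,w/x\}^2dx=2w$.

In case (a), the strong law gives $k\beta_k\to c/E_0[\|\phi(i_0)\|^2]$, so Assumption 3 holds. Moreover,
$$E\sum_{k\ge1}\min\{1,W_k/k\}^2\le2E[W_0].$$
Thus Theorem 1(c) applies with $q=2$.

In case (b), Assumption 3 follows from Lemma 6 and $G_t\to\infty$. Since $\rho_t=G_t-G_{t-1}$, with $G_{-1}=0$,
$$E\sum_k\min\{1,\beta_kW_k\}^{2p}\le E\sum_t\rho_t\min\{1,CW_0^p/G_t\}^2\le2CE[W_0^p].$$
Thus Theorem 1(c) applies with $q=2p$. **q.e.d.**

**Corollary 2** *Theorem 1 of (Tsitsiklis and Van Roy, 1996) is a special case of Theorem 1(a) and (d).*

**Proof:** Their chain has a unique invariant distribution, which is positive everywhere, so it is irreducible and positive recurrent. Their step sizes satisfy Assumption 3 and $\sum_t\gamma_t^2<\infty$. Condition (M) provides a function $F\ge1$ on $S$ with three properties:

- For every $s\ge1$, $\sup_tE[F(i_t)^s]<\infty$.
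- For all $i$ and $j$, $\|\phi(i)\|\le F(i)$ and $|g(i,j)|\le F(i)+F(j)$.
- For all $i$ and $m\ge0$, $\sum_t\|E[f_t\mid i_0=i]-\bar f\|\le F(i)$. Here $f_t$ is either $\phi_t\phi_{t+m}'$ or $\phi_tg(i_{t+m},i_{t+m+1})$, and $\bar f$ is its steady-state mean.

Fatou's lemma, applied to the time-averaged distributions of $i_t$, shows that $F$ has moments of all orders under $\pi$. This gives the required fourth moments.

Let $f(i)=\delta(i)\phi(i)$. Its steady-state mean is zero by Lemma 2, and
$$(P^tf)(i)=\sum_l(\alpha\lambda)^lE[\phi_td_{t+l}^*\mid i_0=i].$$
The third property gives $\sum_t\|(P^tf)(i)\|\le CF(i)$. Hence $h=\sum_tP^tf$ is square integrable and solves (1). Finally, $1/\sqrt{1-\kappa^2}$ is at most their constant $1/(1-\kappa)$. **q.e.d.**

## 8 Infinite State Spaces

Consider first the simple symmetric random walk on the integers, with square-summable costs and basis functions. Here $\pi$ is counting measure, and $G_t$ is of order $\sqrt t$. Corollary 1 gives convergence with probability 1 for $\gamma_t=(t+1)^{-1/2}$. Every square-summable power of $t+1$ has $\sum_t\gamma_t\rho_t<\infty$, and the next section shows that such step sizes fail. For the walk in the plane, $G_t$ is of order $\log t$, and $\gamma_t=1/\log(t+2)$ works. Rule (2) handles both walks without knowing which one is observed.

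Consider next the queue discussed informally by Tsitsiklis and Van Roy:
$$i_{t+1}=(i_t+n_t-1)^+,\qquad g(i,j)=i,\qquad\phi(i)=(1,i,i^2,i^3).$$
The arrivals $n_t$ are i.i.d. nonnegative integers, with $E[n_t]<1$ and $\Pr(n_t\ge2)>0$. Condition (M) requires them to have moments of all orders.

Take $o=0$. The queue decreases by at most one per step, so $i_t\le\tau_1$ during the first excursion, and $W_0\le C\tau_1^7$. For $s\ge1$, the first passage time of a random walk in the direction of its drift has a finite $s$th moment whenever the increments do (Gut, 2009, Chapter 3). Seven moments of the arrivals therefore give convergence in probability for $\gamma_t=(t+1)^{-a}$, for every $a\in(0,1]$. A moment of order $7/a$ gives convergence with probability 1.

## 9 The Importance of the Remaining Conditions

We now show that recurrence and the divergence of $\sum_k\beta_k$ are necessary. We also show that Theorem 1(e) cannot be strengthened to convergence with probability 1, and that its regularity condition cannot be deleted. Throughout this section, the step sizes are predetermined, positive, nonincreasing, and tend to zero.

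**Theorem 3** *(a) Consider any irreducible chain with $\sum_t\gamma_t\rho_t<\infty$, which includes every transient chain. With $g=0$, there is a basis function supported on one state for which $r_t$ has a nonzero limit with probability 1, whenever $r_0\ne0$.*

*(b) Suppose that $\sum_t\gamma_t=\infty$. Consider an irreducible positive recurrent chain with $\sum_t\Pr(\gamma_t\tau_1\ge1)=\infty$, and let $\phi\equiv1$ and $g(i,j)=1\{i=o\}$. Then, for every λ, $r_t$ fails to converge with probability 1. Such a chain exists whenever $\sup_tt\gamma_t=\infty$.*

*(c) There exist an irreducible, aperiodic, positive recurrent chain, a bounded basis function, and step sizes with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, for which the iterates of TD(0) with $g\equiv1$ and $r_0=0$ are not tight.*

**Proof:** (a) Let $\phi(i)=c1\{i=o\}$ with $c>0$. Then $r_{t+1}=(1+\gamma_tA_t)r_t$, where
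$$|A_t|\le\frac{c^2}{1-\alpha}\big(1\{i_t=o\}+1\{i_{t+1}=o\}\big).$$
Choose $c$ so that $\gamma_0|A_t|\le1/2$. Since $\sum_t\gamma_t\rho_{t+1}\le\gamma_0+\sum_t\gamma_t\rho_t$, the series $\sum_t\gamma_t|A_t|$ has finite mean. The product of the factors $1+\gamma_tA_t$ therefore has a nonzero limit.

(b) Here $r^*=1/((1-\alpha)E[\tau_1])>0$. By Theorem 1(b), this is the only possible limit. For $\tau_k<t<\tau_{k+1}$,
$$r_{t+1}=\big(1-(1-\alpha)\gamma_tz_t\big)r_t,\qquad1\le z_t\le\frac1{1-\alpha}.$$
Convergence thus forces $\sum_{\tau_k<t<\tau_{k+1}}\gamma_t\to0$.

Fix an integer $c>E[\tau_1]$. Eventually $\tau_{k+1}\le ck$, so convergence forces $\gamma_{ck}(\tau_{k+1}-\tau_k)\to0$. By monotonicity, $\sum_k\Pr(\gamma_{ck}\tau_1\ge1)=\infty$. The second Borel–Cantelli lemma shows that convergence has probability zero.

If $\sup_tt\gamma_t=\infty$, choose $t_1<t_2<\cdots$ with $\gamma_{t_n}\le1$ and $t_n\gamma_{t_n}\ge4^n$. Form a distribution by placing mass $1/t_n$ at $\lceil1/\gamma_{t_n}\rceil$ for each $n$, and the remaining mass at 1. A variable $\tau$ with this distribution satisfies
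$$E[\tau]\le1+\sum_n\frac2{t_n\gamma_{t_n}}<\infty,\qquad\sum_t\Pr(\gamma_t\tau\ge1)\ge\sum_n\frac{t_n}{t_n}=\infty.$$
It is the return time of the chain that jumps from $o=0$ to $\tau-1$ and then descends one state at a time.

(c) We divide time into consecutive stages $n=1,2,\dots$. For stage $n$, let $m=2^n$. Choose $1\ge f_m>f_{m-1}>\dots>f_1>0$, in this order, so that
$$\frac1{2f_v}\exp\Big(-4m\sum_{w>v}f_w^{-2}\Big)\ge n,\qquad v=1,\dots,m.\tag{11}$$
The stage consists of $m$ periods of $2ml$ steps each, and the step size in period $v$ is $1/(lf_v^2)$. Take the integer $l=l_n$ so large that these step sizes are below $1/2$ and below all earlier ones, and that their squares add up to at most $2^{-n}$ over the stage. The step sizes of period $v$ add up to $2m/f_v^2$, so the whole sequence has the required properties.

The chain consists of the state $o$, with $\phi(o)=1$, and one loop for each $n$. Loop $n$ has $2ml$ states, which are traversed in order before the chain returns to $o$. On the first half of the loop, $\phi$ takes the values $f_m,f_{m-1},\dots,f_1$, each on $l$ consecutive states. On the second half, $\phi=0$. From $o$, the chain enters loop $n$ with probability $1/(2m^2l)$, and with the remaining probability it stays at $o$. The chain is aperiodic and $E[\tau_1]=2$. Since $\rho_t>0$ and $\rho_t\to1/2$, we have $\underline\rho=\inf_t\rho_t>0$.

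By induction, $r_t\ge0$ and
$$r_{t+1}\ge(1-\gamma_t\phi_t^2)r_t+\gamma_t\phi_t.\tag{12}$$
Suppose that the chain is at the first state of loop $n$ at one of the first $ml$ instants of period $v$ of stage $n$. It then completes the first half of the loop within that period, and it remains in the loop for the rest of the period.

After the $l$ steps with $\phi_t=f_v$, (12) gives
$$r_t\ge\frac{1-(1-1/l)^l}{f_v}\ge\frac1{2f_v}.$$
This bound persists to the end of the period, because $\phi_t\le f_v$ on the rest of the loop. Afterwards, $r_{t+1}\ge e^{-2\gamma_t}r_t$. By (11), the iterate is at least $n$ at the end of the stage.

For $n\ge2$, let $X$ count the entrances just described. There are $m^2l$ eligible instants. Each has probability at least $\underline\rho/(2m^2l)$, and conditional probability at most $1/(2m^2l)$ given the past. Hence $E[X]\ge\underline\rho/2$ and $E[X^2]\le1/2+1/4<1$. It follows that
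$$\Pr(X>0)\ge\frac{E[X]^2}{E[X^2]}\ge\frac{\underline\rho^2}4.$$
This bound does not depend on $n$, so the iterates are not tight. **q.e.d.**

Together with Corollary 1, the theorem gives two exact statements for the step sizes considered in this section.

- A sequence yields $r_t\to r^*$ with probability 1 on every positive recurrent problem satisfying Assumptions 1 and 2 if and only if $\sum_t\gamma_t=\infty$ and $\sup_tt\gamma_t<\infty$.
- On a given irreducible positive recurrent chain, the sequence $(t+1)^{-1/p}$, with $p\ge1$, does so for all bounded costs and all bounded, linearly independent basis functions if and only if $E[\tau_1^p]<\infty$.

## 10 Conclusions

Recurrence and second moments, which suffice to define the limit of TD(λ), also suffice to reach it. Under rule (2), nothing else is needed. Larger step sizes may let rare excursions displace the iterates infinitely often. The excursions affected carry a vanishing share of the total step size, and on positive recurrent chains with regular step sizes they do not prevent convergence in probability. Parts (c) and (d) of Theorem 1 give two ways to exclude them altogether.

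Some limitations remain. On a null recurrent chain, square integrability excludes the constant function, and we have not treated basis functions of that kind. Our criteria for convergence with probability 1 are sharp over the classes of problems in Section 9, but they need not be necessary for an individual problem. We have also obtained no rate of convergence. Quantitative versions of Lemmas 4 and 5 would be a natural way to seek one.

## References

Benveniste, A., Métivier, M., & Priouret, P. (1990) *Adaptive Algorithms and Stochastic Approximations*, Springer.

Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I., & Meyn, S. (2025) "The ODE Method for Asymptotic Statistics in Stochastic Approximation and Reinforcement Learning," Annals of Applied Probability, vol. 35; arXiv:2110.14427.

Chow, Y. S. (1965) "Local Convergence of Martingales and the Law of Large Numbers," Annals of Mathematical Statistics, vol. 36.

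Furstenberg, H. (1963) "Noncommuting Random Products," Transactions of the American Mathematical Society, vol. 108.

Goodwin, G. C., Ramadge, P. J., & Caines, P. E. (1981) "Discrete Time Stochastic Adaptive Control," SIAM Journal on Control and Optimization, vol. 19.

Gut, A. (2009) *Stopped Random Walks*, 2nd edition, Springer.

Györfi, L. & Walk, H. (1996) "On the Averaged Stochastic Approximation for Linear Regression," SIAM Journal on Control and Optimization, vol. 34.

Hall, P. & Heyde, C. C. (1980) *Martingale Limit Theory and Its Application*, Academic Press.

Kouritzin, M. A. (1996) "On the Convergence of Linear Stochastic Approximation Procedures," IEEE Transactions on Information Theory, vol. 42.

Lauand, C. K. & Meyn, S. (2024) "Revisiting Step-Size Assumptions in Stochastic Approximation," arXiv:2405.17834.

Lindley, D. V. (1952) "The Theory of Queues with a Single Server," Proceedings of the Cambridge Philosophical Society, vol. 48.

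Liu, S. D., Chen, S., & Zhang, S. (2025) "The ODE Method for Stochastic Approximation and Reinforcement Learning with Markovian Noise," Journal of Machine Learning Research, vol. 26.

Loynes, R. M. (1962) "The Stability of a Queue with Non-Independent Inter-Arrival and Service Times," Proceedings of the Cambridge Philosophical Society, vol. 58.

Nguyen, H. H., Nguyen, Q. D. T., Nguyen, D. A., & Maguluri, S. T. (2026) "Almost Sure Convergence of Stochastic Approximation: An Interplay of Noise and Step Size," arXiv:2602.10580.

Norris, J. R. (1997) *Markov Chains*, Cambridge University Press.

Robbins, H. & Siegmund, D. (1971) "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*, Academic Press.

Schapire, R. E. & Warmuth, M. K. (1996) "On the Worst-Case Analysis of Temporal-Difference Learning Algorithms," Machine Learning, vol. 22.

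Sutton, R. S. (1988) "Learning to Predict by the Methods of Temporal Differences," Machine Learning, vol. 3.

Tadić, V. (2001) "On the Convergence of Temporal-Difference Learning with Linear Function Approximation," Machine Learning, vol. 42.

Tsitsiklis, J. N. & Van Roy, B. (1996) "An Analysis of Temporal-Difference Learning with Function Approximation," Report LIDS-P-2322, MIT. Revised version in IEEE Transactions on Automatic Control, vol. 42, 1997.

Van Roy, B. (1998) *Learning and Value Function Approximation in Complex Decision Processes*, Ph.D. thesis, MIT.

Wang, J. & Zhang, S. (2026) "Almost Sure Convergence of Linear Temporal Difference Learning with Arbitrary Features," Journal of Machine Learning Research, vol. 27.

Yu, H. (2016) "Weak Convergence Properties of Constrained Emphatic Temporal-Difference Learning with Constant and Slowly Diminishing Stepsize," Journal of Machine Learning Research, vol. 17.
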